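# A SHARP ASYMPTOTIC BOUND FOR HONEST CONFIDENCE BALLS IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

Confidence balls that are honest over all mean vectors are studied for i.i.d. errors with a known law $F$ of mean zero and finite fourth moment. The $n^{-1/4}$ bound of Li (1989) is strengthened to a bound on the whole distribution of the normalized radius $s_n$. Asymptotically, $n^{1/2}s_n^2$ is stochastically no smaller than $\kappa(F)(Z+z_\alpha)_+$, where $Z$ is standard normal and $\kappa(F)$ is the value of a convex program. One ball, honest at every sample size, attains this bound at all regression functions whose Hölder smoothness exceeds half the dimension. Hence the rate $n^{-1/4}$ can be beaten exactly when $\kappa(F)=0$. The least favorable prior is built from a Lévy process.

*Key words and phrases.* Confidence ball, convex duality, efficiency bound, honesty, Lévy process, nonparametric regression, sequential prediction.

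**1. Introduction.** An honest confidence region for a regression curve keeps its level without any bound on the roughness of the curve. For normal errors, the order of magnitude of the price has been known since Li (1989). We determine the price exactly and show how it depends on the error law.

Consider the model

$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

with distinct sites $x_i\in[0,1]^p$. The errors are i.i.d. copies of a variable $\varepsilon$ with law $F$, mean $0$, variance $\sigma^2$ and $E\varepsilon^4<\infty$. Except in Theorem 3.3, $F$ is known. It need not be symmetric or have a density.

The target is $\mu=(f(x_1),\dots,f(x_n))'$. Smooth functions can take arbitrary values at the sites, so $\mu$ ranges over $\mathbb R^n$. Let $\|\cdot\|$ be the Euclidean norm and $\|\cdot\|_n=n^{-1/2}\|\cdot\|$. We study balls

$$\{\mu:\ \|\hat\mu-\mu\|_n\le s_n\}, \tag{1.2}$$

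where $\hat\mu$ and $s_n\ge0$ are measurable functions of $\mathbf y=(y_1,\dots,y_n)'$. Fix $0<\alpha<1$. The ball is *asymptotically honest* if

$$\liminf_{n\to\infty}\ \inf_{\mu\in\mathbb R^n}P_\mu\{\|\hat\mu-\mu\|_n\le s_n\}\ge1-\alpha. \tag{1.3}$$

Li's Theorem 2.1 states that, for normal $F$, (1.3) implies

$$\limsup_{n\to\infty}P_{\mu_n^*}\{s_n\le c_nn^{-1/4}\}\le\alpha \tag{1.4}$$

for all sequences $\mu_n^*$ and $c_n\to0$. He attained the rate $n^{-1/4}$ by Stein's method, and noted that the construction extends to certain nonnormal errors. Two questions remain. How small can the radius be on the scale $n^{-1/4}$? For which error laws is this scale a barrier at all?

Both are answered by one constant $\kappa=\kappa(F)$. Let $\Phi$ be the distribution function of a standard normal variable $Z$, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. In Section 2 we prove that, when $\kappa>0$, every asymptotically honest ball satisfies

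$$\limsup_{n\to\infty}P_{\mu^*_n}\{n^{1/2}s_n^2\le u\}\le\Phi(u/\kappa-z_\alpha),\qquad u\ge0 .$$

In Section 3 we construct a ball that gives equality for all $u>0$, at every $f$ of Hölder smoothness greater than $p/2$. If $\kappa=0$, the same construction gives $s_n=o_p(n^{-1/4})$ at these $f$. So (1.4) holds for all honest balls if and only if $\kappa>0$.

Normal errors have $\kappa=\sqrt2\sigma^2$. Laplace, exponential and Poisson errors (centered) have $\kappa>0$, and uniform errors have $\kappa=0$. Section 3 also treats errors of unknown shape, with known variance and bounded sixth moment. At sufficiently regular error densities the sharp constant is then the standard deviation of $\varepsilon^2$.

We end this section with the related work. For normal errors, Baraud (2004) and Cai and Low (2006) proved finite-sample versions of (1.4), with constructions that match them up to constant factors. Robins and van der Vaart (2006) related the optimal rates to those of testing and estimation. Beran (1995) and Beran and Dümbgen (1998) obtained balls with asymptotically exact coverage from normal limits for estimated loss; see also Bellec and Zhang (2021). Sharp constants for Gaussian confidence balls appear in Nickl and Szabó (2016), under self-similarity, and in You, Yi and Cao (2026), with auxiliary data and $\alpha\to0$. The normal value $\sqrt2\sigma^2$ is the one suggested by the chi-square test and by sharp Gaussian detection theory [Ermakov (1990)]. To our knowledge, the bound for general $F$, its attainment and the criterion $\kappa>0$ are new.

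Several ideas are borrowed. The lower bound follows Li's plan of a testing step and a posterior step, with a different prior. Tests obtained from convex programs were developed by Goldenshluger, Juditsky and Nemirovski (2015). The second derivative score in Proposition 2.1(iii) is familiar from $C(\alpha)$ tests for heterogeneity [Gu (2016)], and part (ii) of that proposition is a bound in the manner of Chapman and Robbins (1951). Confidence sets based on sequential predictions appear in Abbasi-Yadkori, Pál and Szepesvári (2012), among others.

**2. Lower bound for the radius.** Let $\mathcal D$ be the space of functions $\psi(x)=ax^2+cx+h(x)$, where $h$, $h'$ and $h''$ are bounded and continuous. Put

$$\bar\psi(t)=E\psi(\varepsilon+t),\qquad \|\psi\|_F=\{E\psi(\varepsilon)^2\}^{1/2}.$$

Call $\psi\in\mathcal D$ *conservative* if $\bar\psi(0)=0$ and $\bar\psi(t)\ge t^2$ for all real $t$. Applied to a residual, such a function does not underestimate the squared error on average. Define

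$$\kappa=\kappa(F)=\inf\{\|\psi\|_F:\ \psi\text{ is conservative}\}. \tag{2.1}$$

Since $\psi_0(x)=x^2-\sigma^2$ is conservative, $\kappa\le\kappa_0$, where $\kappa_0=\kappa_0(F)=(\operatorname{Var}\varepsilon^2)^{1/2}$.

THEOREM 2.1. *Let $F$ have mean zero, a finite fourth moment and $\kappa(F)>0$. If* (1.3) *holds, then for every sequence $\mu_n^*\in\mathbb R^n$ and every $u\ge0$,*

$$\limsup_{n\to\infty}P_{\mu_n^*}\{n^{1/2}s_n^2\le u\}\le\Phi(u/\kappa-z_\alpha). \tag{2.2}$$

Letting $u\downarrow0$ gives (1.4). Integrating over $u$ and using Fatou's lemma gives

$$\liminf_{n\to\infty}n^{1/2}E_{\mu_n^*}s_n^2\ge\kappa E(Z+z_\alpha)_+, \tag{2.3}$$

which will also be attained. For standard normal errors and $\alpha=0.05$, the right side is about $2.36$. The corresponding constant in inequality (24) of Cai and Low (2006) is about $0.025$.

The next result evaluates or bounds $\kappa$. Its proof is in the Appendix.

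PROPOSITION 2.1. (i) *If $F$ is normal, then $\kappa=\kappa_0=\sqrt2\sigma^2$.*

(ii) *If, for some $t\ne0$, the law of $\varepsilon+t$ has a density $L_t\in L^2(F)$ with respect to $F$, then $\kappa\ge t^2/\|L_t-1\|_F>0$.*

(iii) *If $F$ has bounded support, then $\kappa>0$ if and only if $F$ has a density $g$ whose derivative is absolutely continuous on $\mathbb R$ and for which*

$$I(b)=\frac14\int_{\{g>0\}}\frac{(g''-2bg')^2}{g}\,dx$$

*is finite for some real $b$. In that case $\kappa^{-2}=\min_bI(b)$.*

REMARK 2.1. Part (ii) covers the Laplace law and the centered exponential and Poisson laws. So a kink, a jump or even discreteness need not remove the barrier. By part (iii), the density proportional to $(1-x^2)^m$ on $(-1,1)$ has $\kappa>0$ exactly when $m>3$. For $m=4$ we get $\kappa^2=2/483$ and $\kappa_0^2=20/1573$. The optimal squared radius is then about 57% of that obtained from the residual sum of squares.

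We now prove Theorem 2.1. By translation we may take $\mu_n^*=0$. Fix $v>u$ and let $A_n=\{\mathbf y:n^{1/2}s_n^2\le u\}$. The proof has four steps.

1. From the dual of (2.1), construct a prior for $\mu$ with i.i.d. coordinates of variance about $vn^{-1/2}$. Write $P_\pi$ for the joint law of $\mu$ and the errors.
2. Show that $\limsup P_\pi(A_n)\le\alpha$ implies $\limsup P_0(A_n)\le\Phi(v/\kappa-z_\alpha)$.
3. Show that every center $\hat\mu$ satisfies
$$P_\pi\{\|\hat\mu-\mu\|^2\le un^{1/2}\}\to0. \tag{2.4}$$
4. On $A_n$, either the ball misses $\mu$ or the event in (2.4) occurs. Hence (1.3) gives $\limsup P_\pi(A_n)\le\alpha$. Apply Step 2 and let $v\downarrow u$.

It remains to carry out the first three steps.

2.1. *Step* 1. For $\psi\in\mathcal D$, set

$$T\psi(t)=\frac{\bar\psi(t)-\bar\psi(0)-t\bar\psi'(0)}{t^2}=\int_0^1(1-w)E\psi''(\varepsilon+wt)\,dw,$$

using the integral at $t=0$. This function is continuous, and it tends to the coefficient $a$ of $x^2$ as $|t|\to\infty$. A *score triple* $(b,K,\ell)$ consists of a real number $b$, a probability measure $K$ on $\mathbb R$ and a function $\ell\in L^2(F)$ such that

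$$b\bar\psi'(0)+\int T\psi\,dK=E\,\ell(\varepsilon)\psi(\varepsilon)\qquad\text{for all }\psi\in\mathcal D. \tag{2.5}$$

Taking $\psi=1,x,x^2$ shows that $E\ell(\varepsilon)=0$, $E\ell(\varepsilon)\varepsilon=b$ and $E\ell(\varepsilon)\varepsilon^2=1$.

LEMMA 2.1. *Every score triple satisfies $\kappa\|\ell\|_F\ge1$. If $\kappa>0$, some score triple gives equality.*

PROOF. A conservative $\psi$ has $\bar\psi'(0)=0$ and $T\psi\ge1$. Then (2.5) gives $1\le\|\ell\|_F\|\psi\|_F$, which proves the first claim.

Now let $\kappa>0$. Regard $T\psi$ as a continuous function on the compact space $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$, and let $\mathcal D_0=\{\psi\in\mathcal D:\bar\psi'(0)=0\}$. If $\psi\in\mathcal D_0$ and $m=\min T\psi>0$, then $(\psi-\bar\psi(0))/m$ is conservative, so $m\le\|\psi\|_F/\kappa$. Therefore the convex cone

$$\{T\psi-r:\ \psi\in\mathcal D_0,\ r\ge\|\psi\|_F/\kappa\}\subset C(\bar{\mathbb R})$$

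is disjoint from the open cone of strictly positive functions. Separating the two cones gives a probability measure $K$ on $\bar{\mathbb R}$ with $\int T\psi\,dK\le\|\psi\|_F/\kappa$ on $\mathcal D_0$. Since $\mathcal D_0$ is a linear space, there is an $\ell$ with $\|\ell\|_F\le1/\kappa$ and $\int T\psi\,dK=E\ell(\varepsilon)\psi(\varepsilon)$ on $\mathcal D_0$. For general $\psi\in\mathcal D$, apply this to $\psi(x)-\bar\psi'(0)x$. This gives (2.5) with $b=E\ell(\varepsilon)\varepsilon$, the integral being over $\bar{\mathbb R}$.

We must show that $K(\{\infty\})=0$. Let $\chi$ be smooth, compactly supported and equal to $1$ near $0$, and put $\psi_j(x)=x^2\{1-\chi(x/j)\}$. The functions $\psi_j''$ are uniformly bounded and tend to $0$ pointwise. So $T\psi_j\to0$ boundedly on $\mathbb R$, while $T\psi_j(\infty)=1$. Also $\bar\psi_j'(0)\to0$, and $\|\psi_j\|_F\to0$ because $E\varepsilon^4<\infty$. Passing to the limit in (2.5) gives $K(\{\infty\})=0$. □

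Given a score triple, define

$$\eta(\omega)=ib\omega+\int\frac{e^{i\omega t}-1-i\omega t}{t^2}\,K(dt),$$

where the integrand is $-\omega^2/2$ at $t=0$. By the Lévy–Khintchine formula [Sato (1999)], there is a Lévy process $X$ with $Ee^{i\omega X_t}=e^{t\eta(\omega)}$. It has $EX_t=bt$ and $\operatorname{Var}X_t=t$. Let $\tau$ be exponential with mean $\lambda$, with $X$, $\tau$ and $\varepsilon$ independent. Let $H$ be the law of $\xi=X_\tau$. Its characteristic function is $\hat H=(1-\lambda\eta)^{-1}$.

The exponential time produces an exact identity. Applying (2.5) to $\cos\omega x$ and $\sin\omega x$ gives $\eta(\omega)\hat F(\omega)=E\ell(\varepsilon)e^{i\omega\varepsilon}$. So the signed measure $(1-\lambda\ell)F$ has Fourier transform $(1-\lambda\eta)\hat F$, and

$$H*\{(1-\lambda\ell)F\}=F. \tag{2.6}$$

This identity takes the place of all smoothness assumptions on $F$.

For the prior, choose a triple with $\|\ell\|_F=1/\kappa$, put $\lambda=vn^{-1/2}$, and let $\mu_1,\dots,\mu_n$ be i.i.d. with law $H$.

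2.2. *Step* 2. Let $\phi_n(\mathbf x)$ be the prior probability that $\mathbf x+\mu\in A_n$. Put $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)'$ and $\Lambda_n=\prod_{i=1}^n\{1-\lambda\ell(\varepsilon_i)\}$. By the definition of $P_\pi$ and by (2.6),

$$P_\pi(A_n)=E\phi_n(\boldsymbol\varepsilon),\qquad P_0(A_n)=E\phi_n(\boldsymbol\varepsilon)\Lambda_n .$$

The variable $\Lambda_n$ may be negative, but $0\le\phi_n\le1$ still gives, for every $k>0$,

$$P_0(A_n)-kP_\pi(A_n)\le E(\Lambda_n-k)_+. \tag{2.7}$$

Let $d=v\|\ell\|_F=v/\kappa$. In probability, $\max_i|\lambda\ell(\varepsilon_i)|\to0$ and $\sum\lambda^2\ell(\varepsilon_i)^2\to d^2$. Expanding the logarithm and using the central limit theorem, we find that $\Lambda_n\to e^{dZ-d^2/2}$ in distribution. Moreover $E\Lambda_n^2=(1+d^2/n)^n\le e^{d^2}$, so $\Lambda_n$ is uniformly integrable. For $k=e^{dz_\alpha-d^2/2}$, the right side of (2.7) therefore tends to

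$$E(e^{dZ-d^2/2}-k)_+=\Phi(d-z_\alpha)-k\alpha .$$

This proves Step 2.

2.3. *Step* 3. The posterior is not explicit. The following lemma, proved in the Appendix, supplies what we need.

LEMMA 2.2. *For any score triple, as $\lambda\to0$:*

(a) *the finite measures $\lambda^{-1}t^2H(dt)$ converge weakly to $K$;*

(b) $E[\{E(\xi\mid\varepsilon+\xi)\}^2]=o(\lambda)$.

By (a), $n^{1/2}E\mu_1^2\to v$ and

$$\lim_{L\to\infty}\limsup_{n\to\infty}\ n^{1/2}E[\mu_1^2;\ |\mu_1|>L]=0. \tag{2.8}$$

For fixed $L$, the sum $\sum\mu_i^21\{|\mu_i|\le L\}$ has variance at most $nL^2E\mu_1^2=O(n^{1/2})$. Together with (2.8), this gives $n^{-1/2}\|\mu\|^2\to v$ in probability. Also, by (2.8),

$$\max_iE(\mu_i^2\mid y_i)\le L^2+\sum_iE(\mu_i^21\{|\mu_i|>L\}\mid y_i)$$

shows that $\max_iE(\mu_i^2\mid y_i)=o_p(n^{1/2})$. By (b), $\|E(\mu\mid\mathbf y)\|=o_p(n^{1/4})$.

On the event in (2.4) we have $\|\hat\mu\|^2\le9vn^{1/2}$, provided $\|\mu\|^2\le4vn^{1/2}$. The latter holds with probability tending to one. We may thus replace $\hat\mu$ by $0$ whenever $\|\hat\mu\|^2>9vn^{1/2}$.

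Given $\mathbf y$, the $\mu_i$ are independent. The bounds above show that $\langle\hat\mu,\mu\rangle$ has conditional mean $o_p(n^{1/2})$ and conditional variance $o_p(n)$. Hence

$$\|\hat\mu-\mu\|^2\ge\|\mu\|^2-2\langle\hat\mu,\mu\rangle=vn^{1/2}+o_p(n^{1/2}).$$

Since $v>u$, (2.4) follows, and Theorem 2.1 is proved. □

**3. Sequential predictions.** To attain the bound, we predict each observation from the earlier ones and apply a conservative function to the residuals. Let $\hat\mu_i$ be a measurable function of $y_1,\dots,y_{i-1}$ and the sites. For a conservative $\psi$, put

$$t_i=\mu_i-\hat\mu_i,\qquad D=\sum_{i=1}^nt_i^2,\qquad S=\sum_{i=1}^n\psi(y_i-\hat\mu_i),\qquad \Sigma=\sum_{i=1}^n\psi(\varepsilon_i).$$

There is a constant $C=C(\psi)\ge1$ such that, for all $t$,

$$\bar\psi(t)\le Ct^2,\qquad\operatorname{Var}\{\psi(\varepsilon+t)-\psi(\varepsilon)\}\le Ct^2. \tag{3.1}$$

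Indeed, $\bar\psi(0)=\bar\psi'(0)=0$ and $\psi''$ is bounded, while the standard deviation of the difference is at most $(2|a|\sigma+\sup|h'|)|t|$.

Let $\theta=\frac12\alpha n^{-1/8}$, and let $q$ be the smallest number with $P\{\Sigma<-q\}\le\alpha-\theta$. This number is determined by $F$, $\psi$, $n$ and $\alpha$. Use the center $\hat\mu$ and the radius given by

$$ns_n^2=(1-\theta)^{-1}(S+q+C\theta^{-2})_+. \tag{3.2}$$

THEOREM 3.1. *For every prediction rule, every conservative $\psi$, every $n$ and every $\mu\in\mathbb R^n$, the ball* (1.2) *with radius* (3.2) *covers $\mu$ with probability at least $1-\alpha$.*

PROOF. Write

$$S=\Sigma+\sum_i\bar\psi(t_i)+M,\qquad M=\sum_i\{\psi(\varepsilon_i+t_i)-\psi(\varepsilon_i)-\bar\psi(t_i)\}. \tag{3.3}$$

The terms of $M$ have conditional mean zero given the past. By (3.1), the sum $V$ of their conditional variances is at most $CD$.

The inequality of Dubins and Savage (1965) states that such a martingale sum satisfies $P\{M\ge AV+B\}\le(1+AB)^{-1}$ for all $A,B>0$. If the $t_i$ are not square integrable, we stop before the first $|t_i|$ exceeding $L$ and let $L\to\infty$. Taking $A=\theta/C$ and $B=C\theta^{-2}$ gives

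$$P\{\pm M\ge\theta D+C\theta^{-2}\}\le\theta \tag{3.4}$$

for each sign. Since $\sum\bar\psi(t_i)\ge D$, with probability at least $1-\alpha$ we have $S\ge-q+(1-\theta)D-C\theta^{-2}$. On this event $D\le ns_n^2$. □

THEOREM 3.2. *Let $F$ have mean zero and a finite fourth moment. There are conservative functions, depending only on $F$ and $n$, such that whenever $ED=o(n^{1/2}/\log n)$ the radius* (3.2) *satisfies*

$$n^{1/2}s_n^2\to\kappa(Z+z_\alpha)_+ \tag{3.5}$$

*in distribution, and the means converge as well. There is one prediction rule for which the condition on $ED$ holds for all sequences of sites and every $f$ that is Hölder of some order $\beta>p/2$ on $[0,1]^p$.*

PROOF. Choose conservative $\psi^{(j)}$ with $\|\psi^{(j)}\|_F\to\kappa$. The central limit theorem applies to each of them. Let $j=j(n)\to\infty$ so slowly that, for $\psi=\psi^{(j(n))}$, we have $C=O(\log n)$ and $n^{-1/2}\Sigma\to\kappa Z$ in distribution. Then $n^{-1/2}q\to\kappa z_\alpha$, also when $\kappa=0$, and $C\theta^{-2}=o(n^{1/2})$. By (3.1) and (3.3),

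$$E|S-\Sigma|\le C\,ED+(C\,ED)^{1/2}=o(n^{1/2}).$$

This proves (3.5). The means converge because $n^{-1/2}\Sigma$ has bounded second moments. The prediction rule is constructed in the Appendix. □

REMARK 3.1. When $\kappa>0$, (3.5) gives equality in (2.3), and in (2.2) for all $u>0$. When $\kappa=0$ it gives $s_n=o_p(n^{-1/4})$; we do not determine the exact rate in that case. The same proof shows that a fixed conservative $\psi$ yields the limit $\|\psi\|_F(Z+z_\alpha)_+$. In particular, $\psi_0$ is optimal for normal errors.

The gain from $\kappa_0$ to $\kappa$ uses knowledge of $F$. To make this precise, let $\mathcal E$ be the set of laws with mean $0$, a given variance $\sigma^2$ and sixth moment at most a given $B$. Call a ball *honest over $\mathcal E$* if (1.3) holds with the infimum taken also over error laws in $\mathcal E$. The following theorem is proved in the Appendix.

THEOREM 3.3. (a) *Let $F\in\mathcal E$ have sixth moment less than $B$ and a density $g$ with locally absolutely continuous derivative and $\int_{\{g>0\}}(g'^2+g''^2)/g<\infty$. Under $F$, every ball that is honest over $\mathcal E$ satisfies* (2.2) *with $\kappa_0(F)$ in place of $\kappa$.*

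(b) *Some ball that is honest over $\mathcal E$ satisfies $n^{1/2}s_n^2\to\kappa_0(F)(Z+z_\alpha)_+$ in distribution, for every $F\in\mathcal E$ and every $f$ that is Hölder of order $\beta>p/2$.*

## APPENDIX

PROOF OF LEMMA 2.2. The measure in (a) has Fourier transform

$$-\lambda^{-1}\hat H''=-\eta''\hat H^2-2\lambda\eta'^2\hat H^3 .$$

This tends pointwise to $-\eta''=\hat K$, so (a) follows from the continuity theorem.

For (b), put $Y=\varepsilon+\xi$. By (2.6) and the Cauchy–Schwarz inequality, for every Borel set $A$,

$$|P\{Y\in A\}-F(A)|\le\lambda\|\ell\|_F\,P\{Y\in A\}^{1/2}. \tag{A.1}$$

Fix $r>0$ and decompose $X=K_0^{1/2}W+U+V$ into independent Lévy processes, as follows.

- $K_0=K(\{0\})$ and $W$ is a standard Brownian motion.
- $V$ is compound Poisson with jump intensity $\nu(dt)=t^{-2}1\{|t|>r\}K(dt)$.
- $U$ contains the drift and the compensated small jumps. Thus $EU_\tau^2=\lambda K\{0<|t|\le r\}+O(\lambda^2)$.

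We show that $E(W_\tau\mid Y)$, when $K_0>0$, and $E(V_\tau\mid Y)$ both have second moment $o(\lambda)$. Minkowski's inequality then gives

$$\limsup_{\lambda\to0}\lambda^{-1}E[\{E(\xi\mid Y)\}^2]\le K\{0<|t|\le r\},$$

and (b) follows on letting $r\downarrow0$.

*The Brownian part.* If $K_0>0$, then $H$ is absolutely continuous, so by (2.6) $F$ has a density $g$. For $Z$ independent of $\varepsilon$, let $\rho(w)=E[\{E(Z\mid\varepsilon+wZ)\}^2]\le1$. As $w\to0$,

$$E|E(Z\mid\varepsilon+wZ)|=\int|E\,Z\{g(y-wZ)-g(y)\}|\,dy\to0,$$

by continuity of translation in $L^1$ and dominated convergence. These conditional means have fourth moments at most $3$, so $\rho(w)\to0$. Conditioning also on $(\tau,U_\tau,V_\tau)$ can only increase the second moment of a conditional mean. Therefore

$$E[\{E(W_\tau\mid Y)\}^2]\le E[\tau\rho\{(K_0\tau)^{1/2}\}]=o(\lambda),$$

by dominated convergence, since the law of $\tau/\lambda$ is fixed.

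*The large jumps.* Let $J_1,\dots,J_N$ be the jumps of $V$ up to time $\tau$, and let $w\ge0$ be $\nu$-integrable. The Mecke formula for Poisson processes [Last and Penrose (2017), Theorem 4.1] gives

$$E\Big[\sum_jw(J_j);\ Y\in A\Big]=\int w(t)\,E[\tau;\ Y+t\in A]\,\nu(dt).$$

Since $E\tau e^{i\omega X_\tau}=\lambda\hat H(\omega)^2$, the right side equals $\lambda\{F*H*H*(w\nu)\}(A)$. By (A.1), $F*H*H$ is within $2\lambda\|\ell\|_F$ of $F$ on all Borel sets. Hence, uniformly in $A$,

$$E\Big[\sum_jw(J_j);\ Y\in A\Big]=\lambda\{F*(w\nu)\}(A)+O(\lambda^2). \tag{A.2}$$

Take $w=1$ and suppose that $F(A)=0$. By (A.1), $P\{Y\in A\}=O(\lambda^2)$. The left side of (A.2) is at most $P\{Y\in A\}+EN(N-1)=O(\lambda^2)$. It follows that $(F*\nu)(A)=0$, that is,

$$F*\nu\ll F. \tag{A.3}$$

So the finite measure $F*(t^2\nu)$ is also absolutely continuous with respect to $F$.

Now let $m(y)=E(V_\tau\mid Y=y)$ and $A=\{|m|>\lambda^{1/4}\}$. Both $E|V_\tau|$ and $EV_\tau^2$ are $O(\lambda)$. Hence $P\{Y\in A\}=O(\lambda^{1/2})$, and $F(A)\to0$ by (A.1). We have $E\sum_{j\ne k}|J_jJ_k|=O(\lambda^2)$, so (A.2) with $w(t)=t^2$ gives

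$$E[m(Y)^2;\ Y\in A]\le E[V_\tau^2;\ Y\in A]\le\lambda\{F*(t^2\nu)\}(A)+O(\lambda^2)=o(\lambda).$$

Finally, $E[m(Y)^2;\ Y\notin A]\le\lambda^{1/4}E|V_\tau|=o(\lambda)$. □

PROOF OF PROPOSITION 2.1. We use Lemma 2.1 throughout. For (i), two integrations by parts show that $(0,\delta_0,\psi_0/(2\sigma^4))$ is a score triple, whence $\kappa\ge\sqrt2\sigma^2=\kappa_0$. For (ii), $(1/t,\delta_t,(L_t-1)/t^2)$ is a score triple.

For (iii), consider any score triple. If the support of $\nu$ contained a point $t\ne0$, the support of $F*\nu$ would extend beyond one endpoint of the support of $F$. This contradicts (A.3). As $r$ is arbitrary, $K=\delta_0$, and so $F$ has a density $g$ by (2.6). Now (2.5) says that

$$\tfrac12g''-bg'=\ell g \tag{A.4}$$

in the sense of distributions. Thus $\frac12g'-bg$ is absolutely continuous, hence so is $g$, and hence so is $g'$. Also $I(b)=\|\ell\|_F^2$.

Conversely, suppose that $g'$ is absolutely continuous and $I(b)<\infty$. On $\{g=0\}$ we have $g'=0$, and therefore $g''=0$ almost everywhere on that set. So (A.4) defines an $\ell\in L^2(F)$, and integration by parts shows that $(b,\delta_0,\ell)$ is a score triple. □

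PROOF OF THEOREM 3.2 (THE PREDICTION RULE). We use the forecaster of Vovk (2001) and Azoury and Warmuth (2001), and include their regret argument for completeness. Let $k=\lfloor p/2\rfloor$ and $m=\lceil(n^{1/2}/\log^3n)^{1/p}\rceil$. Divide $[0,1]^p$ into $m^p$ equal cubes. Let the vector $\varphi(x)$ list, for each cube, its indicator times each monomial of degree at most $k$ centered in that cube. Write $\varphi_i=\varphi(x_i)$ and set

$$G_i=I+\sum_{j\le i}\varphi_j\varphi_j',\qquad c_i=\sum_{j\le i}y_j\varphi_j,\qquad\hat\mu_i=\varphi_i'G_i^{-1}c_{i-1}.$$

Put $e_i=\varphi_i'G_i^{-1}\varphi_i$ and $Q_i=c_i'G_i^{-1}c_i$. The rank-one inversion formula gives $G_{i-1}^{-1}\ge G_i^{-1}+G_i^{-1}\varphi_i\varphi_i'G_i^{-1}$, and hence

$$Q_i-Q_{i-1}\le2y_i\hat\mu_i-\hat\mu_i^2+y_i^2e_i .$$

Sum over $i$, use $Q_n\ge2\gamma'c_n-\gamma'G_n\gamma$ for an arbitrary vector $\gamma$, and take expectations. This yields

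$$ED\le\sum_i(\mu_i-\varphi_i'\gamma)^2+\|\gamma\|^2+(\sigma^2+\max_i\mu_i^2)\sum_ie_i .$$

Since $1-e_i=\det G_{i-1}/\det G_i$, we have $\sum e_i\le\log\det G_n=O(m^p\log n)$.

We may assume $p/2<\beta\le k+1$. Let $\gamma$ consist of the Taylor coefficients of $f$ at the centers of the cubes. Then $\|\gamma\|^2=O(m^p)$ and $\max_i|\mu_i-\varphi_i'\gamma|=O(m^{-\beta})$. Therefore

$$ED=O(nm^{-2\beta}+m^p\log n)=O(n^{1/2}/\log^2n).\qquad\square$$

PROOF OF THEOREM 3.3. (a) Let $b=E\varepsilon^3/\kappa_0^2$, and define $\ell\in L^2(F)$ by (A.4). Then $(b,\delta_0,\ell)$ is a score triple. Indeed, (2.5) holds for compactly supported $\psi$ by integration by parts. It extends to $\mathcal D$ by using $\psi(x)\chi(x/j)$ and dominated convergence. We use the prior associated with this triple.

By the three moment identities following (2.5), $\zeta_*=\psi_0/\kappa_0^2-\ell$ is orthogonal in $L^2(F)$ to $1$, $x$ and $x^2$. Bounded functions are dense in this subspace, since it is closed and of finite codimension. Take a bounded $\zeta$ in it. For large $n$, the law $(1+\lambda\zeta)F$ belongs to $\mathcal E$.

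Let $P_\pi'$ be the joint law of the prior and errors drawn from $(1+\lambda\zeta)F$. Its density with respect to $P_\pi$ is $\Lambda_n'=\prod\{1+\lambda\zeta(\varepsilon_i)\}$, which has bounded second moments. So (2.4) also holds under $P_\pi'$, and honesty over $\mathcal E$ gives $\limsup P_\pi'(A_n)\le\alpha$. In place of (2.7) we have

$$P_0(A_n)-kP_\pi'(A_n)\le E(\Lambda_n-k\Lambda_n')_+ .$$

As in Step 2, $(\Lambda_n,\Lambda_n')$ is uniformly integrable and converges in law to a jointly lognormal pair with means one. Under the measure tilted by the second component, the logarithm of their ratio is $N(-d^2/2,d^2)$, where now $d=v\|\ell+\zeta\|_F$. With $k=e^{dz_\alpha-d^2/2}$ we again obtain $\limsup P_0(A_n)\le\Phi(d-z_\alpha)$. Let $\zeta\to\zeta_*$ and $v\downarrow u$, and note that $\|\ell+\zeta_*\|_F=1/\kappa_0$.

(b) Use the prediction rule above and $\psi=\psi_0$. For every law in $\mathcal E$ we have $\bar\psi_0(t)=t^2$, and (3.1) holds with $C=\max(1,4\sigma^2)$. Put $w(x)=\min(|x^2-\sigma^2|,\log n)$ and

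$$\hat\kappa^2=\frac1n\sum_iw(y_i-\hat\mu_i)^2,\qquad\tilde\kappa^2=\frac1n\sum_iw(\varepsilon_i)^2,\qquad R_n=n^{-1/2}\Sigma+z_\alpha\tilde\kappa .$$

The function $w$ has Lipschitz constant $2(\sigma^2+\log n)^{1/2}$. By Minkowski's inequality,

$$n^{1/2}|z_\alpha|\,|\hat\kappa-\tilde\kappa|\le2|z_\alpha|\{(\sigma^2+\log n)D\}^{1/2}\le\theta D+z_\alpha^2(\sigma^2+\log n)/\theta .$$

Combining this with (3.3) and (3.4), we have with probability at least $1-2\theta$

$$|S+n^{1/2}z_\alpha\hat\kappa-n^{1/2}R_n-D|\le2\theta D+O(n^{1/4}). \tag{A.5}$$

The $O$ term is nonrandom and uniform over $\mu$ and $\mathcal E$.

Consider any sequence $F_n\in\mathcal E$ with $\kappa_0(F_n)\to\kappa_*$. The sixth moment bound gives $E\tilde\kappa^2=\kappa_0(F_n)^2+O(1/\log n)$, and $\operatorname{Var}\tilde\kappa^2\le n^{-1}\log^4n$. Thus $R_n\to\kappa_*(Z+z_\alpha)$ in distribution, by Lyapunov's theorem if $\kappa_*>0$ and by Chebyshev's inequality otherwise. Since $\kappa_0$ is bounded on $\mathcal E$, a subsequence argument gives $\limsup_n\sup_{\mathcal E}P\{R_n<-\delta\}\le\alpha$ for each $\delta>0$. The same then holds with $\delta$ replaced by some sequence $\delta_n\downarrow0$. Define

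$$ns_n^2=(1-2\theta)^{-1}\{S+n^{1/2}(z_\alpha\hat\kappa+\delta_n)+n^{1/3}\}_+ .$$

By (A.5), this ball is honest over $\mathcal E$. At the stated functions $f$ we have $D=o_p(n^{1/2})$, and (A.5) gives the claimed limit. □
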